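# On Lossless Learning from Ghost Cytometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghost cytometry classifies a cell from the light it emits while crossing one fixed random illumination pattern. All of its features reuse the same random bits, so it is unclear how many of them are independent measurements. In this paper, we determine when they retain the whole image. For $H\times W$ objects and a pattern of density $q$, the required length has a sharp threshold at $\max\{HW,\ q^{-1}\log H\}$ as $H\to\infty$. If the pattern is not too sparse, it is lossless with high probability as soon as the number of features equals the number of pixels. All estimates are uniform in $W$.

## 1 Introduction

In ghost imaging, an object is lit by a sequence of patterns and a single detector records one total intensity per pattern. *Ghost cytometry* [1] replaces the sequence by motion. A cell flows across a static pattern, and the resulting waveform goes directly to a classifier.

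We use the model of Sato [2]. The object is a real $H\times W$ matrix $X$. The pattern is an $H\times M$ matrix $B$ of independent Bernoulli variables with mean $q$, extended by zero outside its $M$ columns. The *ghost features* are

$$
G_m(X)=\sum_{i=1}^H\sum_{j=1}^W B(i,j+m-W)X(i,j),\qquad 1\le m\le M+W-1. \tag{1}
$$

Sato studied the distance between the features of two objects chosen before the pattern is drawn. That analysis singles out two difficulties. The features are correlated, since they share the entries of $B$. Also, $q$ has to be small, since one laser is split among all the bright spots.

We ask whether sharing and sparsity destroy information. Some losses are evident. There may be fewer features than pixels. A row of $B$ may be entirely dark, which hides a row of the object. The first column of $B$ may be dark, which wastes a feature. Many less evident losses are conceivable: when the matrix of $G$ is square, its $H^2W^2$ entries come from only about $H^2W$ random variables.

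In this paper, we show that the evident losses determine the answer. When $H$ is large and $M\ge(1+\epsilon)HW$, a dark row is the only likely cause of loss, at every density $q\le1/2$. When $M\ge H$, $qH\to\infty$ and $qM\ge(1+\epsilon)\log H$, not one feature is wasted. That is, with probability tending to one,

$$
\operatorname{rank}G=\min\{HW,\ M+W-1\}\qquad\text{for all }W\text{ simultaneously.}
$$

## 2 Related work

Rank is used as a measure of the quality of illumination patterns in ghost imaging [3]. The matrix in (1) is a generalized Sylvester matrix. It has maximal rank for generic coefficients, by Fröberg's theorem on binary forms [4]; see also Van Dooren and Dopico [5]. The analogous fact in control theory is that continuously distributed inputs are persistently exciting [6]. Genericity gives no useful probability bound for coefficients in $\{0,1\}$.

For discrete coefficients, the closest results concern two boundary cases. When $W=1$, the matrix has independent entries. Komlós [7] proved that it is invertible with high probability for $q=1/2$, and the sparse threshold is $\log H/H$ [8, 9, 10]. Much finer singularity estimates are available for independent entries [11, 12]. When $H=2$, the square matrix is the classical Sylvester matrix, and Kozma and Zeitouni [13] proved that it is invertible with high probability for $\pm1$ coefficients. We extend the theorem of Komlós and its sparse version from $W=1$ to every width. We know of no earlier such extension, even for $q=1/2$.

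Over finite fields, the ranks of uniform Hankel matrices are known exactly [14, 15], and there are nullity bounds for block Hankel matrices [16]. These results do not cover sparse, biased patterns. Concentration inequalities for structured matrices [17, 18] control singular values, which is more than we attempt. However, they need a surplus of measurements, and their error terms involve logarithms of the dimension. They do not reach the square case or give estimates uniform in $W$.

Our first argument uses the shift step of the order-basis algorithm of Beckermann and Labahn [19], together with a sliding form of the usual unique-neighbor argument for sparse matrices. Our second counts kernel vectors modulo a prime, as Huang [20] and Mészáros [21] did for regular graphs, and uses the Fourier method of Halász [22]. The new ingredients are a decomposition of the measurement process into only $H$ waiting times, and a classification of the possible relations among features by their piecewise linear recurrences.

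## 3 Analysis

We first rewrite the features as a sum of polynomial products. We then state two lemmas and the main results, Theorems 3.7, 3.8 and 3.12. All proofs are in the appendix. Throughout, $0<q\le1/2$, $\rho=1-q$, $\sigma=q\rho$ and $N=M+W-1$.

### 3.1 Motivations and preliminary theorems

**Definition 3.1 (Lossless pattern).** A *spot* is an entry of $B$ equal to one. A row or column without spots is *dark*. The pattern is *lossless* if $G:\mathbb R^{H\times W}\to\mathbb R^N$ is injective.

Let $b_0,\dots,b_{M-1}$ be the columns of $B$, and let $x_0,\dots,x_{W-1}$ be the columns of $X$ in reverse order. Put $B_i(z)=\sum_t b_t(i)z^t$ and $X_i(z)=\sum_jx_j(i)z^j$. Then (1) becomes

$$
\sum_{m=1}^N G_m(X)z^{m-1}=\sum_{i=1}^HB_i(z)X_i(z). \tag{2}
$$

We identify $X$ with the vector $(X_1,\dots,X_H)$ of polynomials of degree less than $W$.

A lossless pattern needs $N\ge HW$, that is, $M\ge(H-1)W+1$. The raster scan $B_i=z^{(i-1)W}$ attains this length. For a random pattern, a fixed nonzero object modulo 2 has zero signal with probability at most $\rho^M$. Hence losslessness fails with probability at most $2^{HW}\rho^M$. This bound requires a length of order $HW/q$, and it is vacuous in the square case even for $q=1/2$.

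To improve on it, we use two known results.

**Theorem 3.2 (Odlyzko's lemma [23]).** Over any field, a vector of independent Bernoulli$(q)$ variables lies in a given affine subspace of codimension $k$ with probability at most $\rho^k$.

Indeed, on such a subspace, some $k$ coordinates are determined by the others.

**Theorem 3.3 (Daykin [14]; see [15, Theorem 1.1]).** If $p$ is prime and $0\le d<\min\{W,M\}$, then exactly $p^{2d}$ vectors $y\in\mathbb F_p^N$ have a Hankel matrix $(y_{j+t})_{0\le j<W,\,0\le t<M}$ of rank at most $d$.

### 3.2 Analysis of Ghost Features at Arbitrary Density

We reveal the pattern one column at a time. Extend $b_0,b_1,\dots$ to an infinite i.i.d. sequence, and let $\mathcal F_m$ be generated by $b_0,\dots,b_{m-1}$. Set

$$
\ell_t(X)=\sum_{j=0}^{\min\{t,W-1\}}\langle b_{t-j},x_j\rangle ,
$$

so that $\ell_t=G_{t+1}$ for $t<M$.

**Definition 3.4 (Undetected objects).** Let $K_m=\{X:\ell_t(X)=0\text{ for all }t<m\}$, and define

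$$
k_m=\dim\{x_{W-1}:X\in K_m\},\qquad s_m=\#\{i:X_i\ne0\text{ for some }X\in K_m\}.
$$

Both sequences start at $H$ and are nonincreasing. Moreover, $\ker G\subseteq K_M$.

**Definition 3.5 (Stages).** Step $m$ is *active* if $K_{m+1}\ne K_m$ and *idle* otherwise. Let $T_k=\min\{m:k_m\le k\}$. For $1\le k\le H$, *stage $k$* consists of the steps $T_k\le m<T_{k-1}$, and $J_k$ is its number of idle steps.

**Lemma 3.6 (Waiting times).** Almost surely, all stages are finite, and the first $m$ with $K_m=0$ is

$$
T_0=HW+\sum_{k=1}^HJ_k.
$$

Within a stage, every idle step precedes every active step. For integers $u\ge0$ and $s\ge1$,

$$
\mathbb P[J_k\ge u\mid\mathcal F_{T_k}]\le\rho^{ku}, \tag{3}
$$

$$
\mathbb P[J_k\ge W-1+u\mid\mathcal F_{T_k}]\le e^{-a_su}\quad\text{on }\{s_{T_k}\ge s\}, \tag{4}
$$

where $a_s=\frac25\min\{qs,1\}$.

Inequality (3) gives a bound for objects of every size.

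**Theorem 3.7.** Let $H,W\ge1$ and $n\ge0$.

1. If $M=HW+n$, then $G_1,\dots,G_M$ determine every object with probability at least
$$
\prod_{k=1}^H(1-\rho^{n+k})\ \ge\ 1-\min\{H,1/q\}\,\rho^{n+1}.
$$
2. If $M=(H+1)W+n$, then the $HW+n$ features $G_{W+1},\dots,G_M$ determine every object with probability at least $\prod_{k=1}^{H+1}(1-\rho^{n+k})$.

**Remark 1.** The surplus $n$ does not depend on $W$, and sharing is the reason. Once a column has detected an object, the next column is forced to detect its translate. For $28\times28$ objects and $q=0.05$, length $932$ is lossless with probability above $0.99$. No pattern shorter than $757$ is lossless, while the bound of Section 3.1 requires more than $10{,}000$ columns.

Part 2 uses only features recorded while the cell is fully inside the pattern. In the language of control theory, it says that a Bernoulli input with $H$ channels is persistently exciting of order $W$, with the stated probability, at $n$ samples beyond the minimum length $(H+1)W-1$.

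Theorem 3.7 asks for a length of about $HW+q^{-1}\log H$. With (4), we can replace this sum by a maximum.

**Theorem 3.8.** For all $\epsilon,\delta>0$, there is $H_0$ such that, for all $H\ge H_0$, all $W$ and $q$, and all $M\ge(1+\epsilon)HW$,

$$
(1-\rho^M)^H-\delta\ \le\ \mathbb P[B\text{ is lossless}]\ \le\ (1-\rho^M)^H.
$$

The right-hand side is the probability that no row is dark.

**Corollary 3.9 (Sharp threshold).** Let $M^*=\max\{HW,q^{-1}\log H\}$ and fix $\epsilon\in(0,1)$. As $H\to\infty$, uniformly in $W$ and $q$, the probability that $B$ is lossless tends to one if $M\ge(1+\epsilon)M^*$, and to zero if $M\le(1-\epsilon)M^*$.

**Remark 2.** If $M\ge(1+\epsilon)HW$ and $qM-\log H\to c$, the probability tends to $\exp(-e^{-c})$. In particular, $(1+o(1))H\log H$ randomly placed spots determine all $HW$ pixels, however large $W$ is.

### 3.3 Analysis of Ghost Features at the Minimum Length

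The last $W-1$ features are recorded while the cell leaves the pattern. They involve no new column, so the preceding argument cannot use them. At the minimum length, all of them are needed. We therefore count the linear relations among the features modulo a prime $p$.

**Definition 3.10 (Cuts of a relation).** For $y=(y_0,\dots,y_{N-1})\in\mathbb F_p^N$, let $c_t=(y_t,\dots,y_{t+W-1})$ for $0\le t<M$, and put

$$
\pi(y)=\mathbb P\Big[\sum_{t=0}^{M-1}b_t(1)c_t=0\Big].
$$

Read $c_0,c_1,\dots,c_{M-1}$ in order. Make a *cut* whenever the vectors read since the previous cut, or since the start, span $\mathbb F_p^W$. Let $r(y)$ be the number of cuts. Finally, put

$$
\psi(v)=1-\cos\frac{2\pi v}{p},\qquad \gamma(u)=\frac1p\sum_{v\in\mathbb F_p}e^{-u\psi(v)}.
$$

The rows of $B$ are independent, so the relation $\sum_ty_tG_{t+1}=0$ holds with probability $\pi(y)^H$. The next lemma says that a relation with many cuts is unlikely to hold, and that few relations have few cuts.

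**Lemma 3.11 (Probability and number of relations).** For every $y$,

$$
\pi(y)\ \le\ p^{-W}\sum_{x\in\mathbb F_p^W}\exp\Big(-\sigma\sum_{t=0}^{M-1}\psi(\langle x,c_t\rangle)\Big)\ \le\ \gamma(\sigma r(y))^W. \tag{5}
$$

For every $r\ge0$,

$$
\#\{y:r(y)=r\}\le\binom Mr p^{2W(r+1)}. \tag{6}
$$

**Theorem 3.12.** For all $\epsilon,\delta>0$, there is $C$ with the following property. If

$$
M\ge H,\qquad qH\ge C,\qquad qM\ge(1+\epsilon)\log H,
$$

then, with probability at least $1-\delta$,

$$
\operatorname{rank}G=\min\{HW,\ M+W-1\}\qquad\text{for every }W\ge1.
$$

In particular, under these conditions a random pattern of the minimum length $(H-1)W+1$ is lossless with probability at least $1-\delta$.

**Remark 3.** Neither condition on $q$ can be dropped, even for the square matrix alone. The first column is dark with probability $\rho^H\ge4^{-qH}$, and then $G_1=0$. If $M\ge H\to\infty$ and $qM\le(1-\epsilon)\log H$, some row is dark with probability tending to one. For $W=1$, the theorem recovers the threshold $\log H/H$. For $W\ge\log H$, it shows that the square matrix is invertible with probability tending to one if and only if $qH\to\infty$.

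### 3.4 Discussion

Losslessness is exactly the condition under which noiseless features are as good as images for every classification problem. If $G$ is injective, any classifier of images factors through $G$, so the two Bayes risks agree. Otherwise, take a nonzero $Z\in\ker G$. Its positive and negative parts are distinct nonnegative objects with the same waveform. As two equally likely classes, they have Bayes error $0$ from images and $1/2$ from features.

Our results thus give the length at which one random pattern serves all tasks, including tasks chosen after it is manufactured. A particular task may need far fewer features. The results concern rank, and give no useful bound on the amplification of detector noise.

## 4 Conclusion

We determined when the features of ghost cytometry retain the entire object. Reusing one random pattern costs no rank once dark rows and dark columns are sufficiently unlikely. At every density $q\le 1/2$, the required length is asymptotically the larger of the pixel count and the length needed to light every row.

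Two questions remain open. One is the size of the smallest singular value near the minimum length. The other is the exact rank near that length when $qH$ stays bounded and the dark margins of the pattern are removed.

## A Proof of Lemma 3.6

Let $K_m^-=\{X\in K_m:x_{W-1}=0\}$, so that $k_m=\dim K_m-\dim K_m^-$. An active step lowers $\dim K_m$ by one and $k_m$ by at most one. With $\ell_{-1}=0$, we have

$$
\ell_t(zX)=\ell_{t-1}(X)\qquad\text{whenever }x_{W-1}=0. \tag{7}
$$

A nonzero element of $K_m$ can therefore be shifted within $K_m$ until its degree is $W-1$. Hence $k_m=0$ if and only if $K_m=0$.

**Order of the steps.** Suppose that step $m$ is active and $k_{m+1}=k_m$. Then $\dim K_m^-$ also drops, so some $X\in K_m^-$ has $\ell_m(X)\ne0$. By (7), $zX\in K_{m+1}$ and $\ell_{m+1}(zX)\ne0$. Thus step $m+1$ is active. It follows that a stage has no idle step after its first active step.

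**Proof of (3).** Condition on $\mathcal F_m$. The form $\ell_m(X)$ equals $\langle b_m,x_0\rangle$ plus a known linear form. If some $X\in K_m$ with $x_0=0$ has $\ell_m(X)\ne0$, then step $m$ is active for every value of $b_m$.

Otherwise, (7) shows that $X\mapsto X/z$ embeds $\{X\in K_m:x_0=0\}$ into $K_m^-$. Therefore

$$
\dim\{x_0:X\in K_m\}\ge\dim K_m-\dim K_m^-=k_m. \tag{8}
$$

An idle step then imposes at least $k_m$ independent affine equations on $b_m$. By Theorem 3.2, its conditional probability is at most $\rho^{k_m}$. Iterating from $T_k$ gives (3).

There are at most $HW$ active steps, so (3) shows that every stage ends almost surely. Exactly $HW$ active steps occur before $T_0$, which gives the formula for $T_0$.

**Proof of (4).** Write $T=T_k$ and condition on $\mathcal F_T$. A real vector space is not a finite union of proper subspaces, so we can fix $X\in K_T$ with $s_T\ge s$ nonzero rows. For each such row, let $v_i\le W-1$ be the lowest exponent in $X_i$. Then

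$$
\ell_t(X)=\sum_{i:X_i\ne0}x_{v_i}(i)\,b_{t-v_i}(i)+R_t\qquad(t\ge T+W-1).
$$

Here $R_t$, and all $\ell_{t'}(X)$ with $t'<t$, involve only entries $b_\tau(i)$ with $\tau<t-v_i$. The displayed Bernoulli variables are independent of those entries. They are also independent of $\mathcal F_T$, because $t-v_i\ge T$.

Generate each displayed variable as a fair bit with probability $2q$, and as zero otherwise. If at least one fair bit is used, the sum is nonzero with probability at least $1/2$. Thus, conditionally on the earlier entries, $\ell_t(X)\ne0$ with probability at least

$$
\tfrac12\big(1-(1-2q)^s\big)\ge\tfrac12(1-e^{-2qs})\ge a_s.
$$

The event $J_k\ge W-1+u$ requires $\ell_t(X)=0$ at the $u$ consecutive times starting from $T+W-1$. Its probability is at most $(1-a_s)^u\le e^{-a_su}$. ∎

## B Proof of Theorem 3.7

**Part 1.** Let $\xi_1,\dots,\xi_H$ be independent nonnegative integer variables with $\mathbb P[\xi_k\ge u]=\rho^{ku}$. The variables $J_H,\dots,J_{k+1}$ are $\mathcal F_{T_k}$-measurable. Hence (3) shows that $\sum_kJ_k$ is stochastically dominated by $\sum_k\xi_k$. By the generating function of the Gaussian binomial coefficients,

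$$
\sum_{n\ge0}\mathbb P\Big[\sum_k\xi_k\le n\Big]w^n
=\frac{\prod_{k=1}^H(1-\rho^k)}{\prod_{k=0}^H(1-\rho^kw)}
=\sum_{n\ge0}w^n\prod_{k=1}^H(1-\rho^{n+k}).
$$

Since $K_M=0$ exactly when $\sum_kJ_k\le n$, the product bound follows. The product is at least $1-\sum_{k=1}^H\rho^{n+k}$, which gives the second bound.

**Part 2.** Add the deterministic row $(1,0,0,\dots)$ to the pattern, and add a row $Y$ to the object. This adds to (2) an arbitrary polynomial $Y$ of degree less than $W$. Consequently, the new space $K_M$ is isomorphic to

$$
\{X:G_{W+1}(X)=\dots=G_M(X)=0\}.
$$

The deterministic arguments of Appendix A apply to the enlarged pattern, with $H+1$ stages. Step $0$ is always active. For $m\ge1$, every $(Y,X)\in K_m$ satisfies $Y(0)=-\langle b_0,x_0\rangle$. Deleting the coordinate $Y(0)$ therefore does not reduce the dimension in (8), and an idle step still imposes $k_m$ independent equations on the random coordinates. So (3) holds, and the calculation in Part 1 applies with $H+1$ in place of $H$. ∎

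## C Proofs of Theorem 3.8 and Corollary 3.9

A dark row prevents losslessness, which gives the upper bound. For the lower bound, take any sequence of parameters with $H\to\infty$ and $M\ge(1+\epsilon)HW$. It suffices to prove

$$
\mathbb P[\ker G\ne0\text{ and no row is dark}]\to0. \tag{9}
$$

Put $L=qM$. If $L<\log H-\log\log H$, then $q\le\log H/H$ and

$$
H\rho^M\ge He^{-L-qL}\ge(1-o(1))\log H.
$$

A dark row then exists with probability tending to one, and (9) follows. We may thus assume that $L\ge\log H-\log\log H$.

Let $\eta=1/200$. We classify kernel vectors by their number of nonzero rows.

**More than $\eta H$ rows.** Put $s=\lceil\eta H\rceil$ and $J_k'=J_k\mathbf 1\{s_{T_k}\ge s\}$. Suppose that $s_M\ge s$. Then $K_M\neq0$, and every stage that begins before time $M$ has $J'_k=J_k$. At most $HW$ of the first $M$ steps are active, so

$$
\sum_kJ'_k\ge M-HW\ge\frac{\epsilon}{1+\epsilon}M. \tag{10}
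$$

By (3) and (4), $\mathbb EJ_k'\le\min\{1/(qk),\ W+1/a_s\}$. We use the second bound for $k\le\lceil H/\log H\rceil$ and the first for larger $k$. Since $1/q=O(M/\log H)$, we obtain

$$
\sum_k\mathbb EJ'_k\le\Big\lceil\frac H{\log H}\Big\rceil\Big(W+\frac52+\frac5{2q\eta H}\Big)+\frac{\log\log H}{q}=o(M).
$$

By Markov's inequality, (10) has probability $o(1)$.

**At most $\eta H$ rows.** For a set $I$ of $s$ rows, where $1\le s\le\eta H$, let $E_I$ be the event that some kernel vector has exactly these nonzero rows. Apply Lemma 3.6 to the subpattern with rows $I$, again putting $J_k'=J_k\mathbf 1\{s_{T_k}\ge s\}$. As in (10), the event $E_I$ implies $\sum_{k=1}^sJ'_k\ge M-sW$.

By (4), $J'_k-W$ is conditionally dominated by an exponential variable of rate $a_s$. Hence $\mathbb E[e^{a_s(J'_k-W)/2}\mid\mathcal F_{T_k}]\le2$. Since $2sW\le M/2$,

$$
\mathbb P[E_I]\le2^se^{-a_s(M-2sW)/2}\le2^se^{-\min\{sL,M\}/10}.
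$$

It follows that

$$
\sum_{|I|=s}\mathbb P[E_I]\le\Big(\frac{2eHe^{-L/10}}s\Big)^s+\Big(\frac{2eH}s\Big)^se^{-H/10}.
$$

Because $\eta\log(2e/\eta)<1/20$, the second terms sum to at most $He^{-H/20}$. The base of the first term is uniformly $o(1)$ if $L\ge20\log H$, and also if $s\ge H^{0.95}$. These cases contribute $o(1)$ in total.

**The remaining case: $L<20\log H$ and $s<H^{0.95}$.** Consider only the spots in rows $I$. Suppose that a spot in row $i$ and column $t$ is at column distance at least $W$ from all the others. For $X$ supported on $I$, the coefficients of $z^t,\dots,z^{t+W-1}$ in (2) are then those of $X_i$. This rules out $E_I$. Thus, if $E_I$ holds and no row is dark, the rows $I$ contain $n\ge s$ spots, none of which is isolated in this sense.

To count these configurations, order the spots by column, breaking ties by row. Split the list at every gap of at least $W$. This gives $c\le n/2$ clusters. There are at most $2^n$ ways to split the list. For each, the first columns of the clusters, the gaps within the clusters and the rows of the spots can be chosen in at most

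$$
\frac{M^c}{c!}W^{n-c}s^n=(sW)^n\Big(\frac M{sW}\Big)^c\frac{s^c}{c!}\le e^s(sWM)^{n/2}
$$

ways. Each configuration has probability $q^n\rho^{sM-n}\le(2q)^ne^{-sL}$. Also,

$$
4q\sqrt{sWM}=4L\sqrt{sW/M}\le\zeta:=80H^{-1/40}\log H.
$$

We sum over $s$, $I$ and $n$, and use $He^{-L}\le\log H$. For large $H$, the total is at most

$$
\sum_{s\ge1}(eHe^{-L})^s\sum_{n\ge s}\zeta^n\le2\sum_{s\ge1}(e\zeta\log H)^s=o(1).
$$

This proves (9) and the theorem.

**The corollary.** If $M\ge(1+\epsilon)M^*$, then $H\rho^M\le H^{-\epsilon}$ and the theorem applies. Suppose that $M\le(1-\epsilon)M^*$. If $M^*=HW$, then $N<HW$ for $H\ge1/\epsilon$. Otherwise $q\le\log H/H$ and $H\rho^M\ge H^{\epsilon-o(1)}$, so a dark row exists with probability tending to one. ∎

## D Proof of Lemma 3.11

Fourier inversion gives

$$
\pi(y)=p^{-W}\sum_{x\in\mathbb F_p^W}\prod_{t=0}^{M-1}\big(\rho+qe^{2\pi\mathrm i\langle x,c_t\rangle/p}\big).
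$$

Since $|\rho+qe^{2\pi\mathrm iv/p}|^2=1-2\sigma\psi(v)\le e^{-2\sigma\psi(v)}$, the first inequality in (5) follows.

The second is trivial if $r=r(y)=0$. Otherwise, there are disjoint index sets $S_1,\dots,S_r$ such that each $(c_t)_{t\in S_l}$ is a basis of $\mathbb F_p^W$. For uniform $x$ and fixed $l$, the variables $\langle x,c_t\rangle$ with $t\in S_l$ are independent and uniform. Since $\psi\ge0$, we may discard all other indices. Hölder's inequality then bounds the middle expression in (5) by

$$
\prod_{l=1}^r\Big(\mathbb E_x\prod_{t\in S_l}e^{-\sigma r\psi(\langle x,c_t\rangle)}\Big)^{1/r}=\gamma(\sigma r)^W.
$$

For (6), we use the following observation.

$(*)$ For fixed $x\ne0$, the linear forms $y\mapsto\langle x,c_t\rangle$, $0\le t<M$, are linearly independent, because their first nonzero coefficients occur in different positions.

Choose the indices $t_1<\dots<t_r$ of the vectors that complete the spans, in at most $\binom Mr$ ways. Put $t_0=-1$ and $t_{r+1}=M$. For each $1\le l\le r+1$, the vectors $c_t$ with $t_{l-1}<t<t_l$ do not span, so some $x\ne0$ is orthogonal to all of them. There are fewer than $p^W$ choices of $x$.

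Given $x$, observation $(*)$ yields $t_l-t_{l-1}-1$ independent equations on the entries $y_{t_{l-1}+1},\dots,y_{t_l+W-2}$. These equations have $p^{W-1}$ solutions. The listed entries cover all of $y$, except for $y_{t_1},\dots,y_{t_r}$ when $W=1$. Allowing one more factor $p$ for each $l$ proves (6). ∎

## E Proof of Theorem 3.12

Fix $\epsilon$ and take any sequence of parameters with $M\ge H$, $qH\to\infty$ and $qM\ge(1+\epsilon)\log H$. It suffices to show that the failure probability tends to zero.

**Reduction to two widths.** Let $W_0=\lfloor(M-1)/(H-1)\rfloor\ge1$. Then $HW\le N$ exactly when $W\le W_0$. Injectivity of (2) at one width implies injectivity at smaller widths. Surjectivity at width $W$ implies surjectivity at width $W+1$, since the new image contains both the old image and $z$ times the old image.

It is therefore enough to treat $W\in\{W_0,W_0+1\}$. For these widths and large $H$,

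$$
M/2\le HW\le3M,\qquad W=o(\sigma M),\qquad 1/\sigma=o(H). \tag{11}
$$

Fix $\theta>0$ with $3\theta<\epsilon/(1+\epsilon)$. Eventually,

$$
\log M\le(1-3\theta)\sigma M. \tag{12}
$$

To see this, note that $\log(M/H)\le M/H=o(\sigma M)$. If $q\le H^{-1/2}$, then $\log H\le(1+o(1))\sigma M/(1+\epsilon)$. Otherwise $\sigma M\ge\sqrt H/2$, and $\log H=o(\sigma M)$.

**Reduction to a first moment.** Fix a prime $p$. Put

$$
D=\min\{HW,N\}-\operatorname{rank}_{\mathbb F_p}G,\qquad \Delta=\max\{N-HW,0\}.
$$

The left kernel of $G$ over $\mathbb F_p$ has $p^{D+\Delta}$ elements. Hence

$$
\mathbb E\,p^D=p^{-\Delta}\sum_{y\in\mathbb F_p^N}\pi(y)^H. \tag{13}
$$

We show that (13) is at most $2+o(1)$. The vector $y=0$ contributes at most $1$.

The function $\gamma$ is decreasing, with $\gamma(0)=1$, $\gamma'(0)=-1$ and limit $1/p$ at infinity. We can therefore fix $0<\alpha<A$, depending only on $p$ and $\theta$, such that

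$$
\gamma(u)\le e^{-(1-\theta)u}\quad(0\le u\le\alpha),\qquad p\,\gamma(A)\le e^{\theta^2/12}.
$$

Call $y$ *regular* if $\sum_t\psi(\langle x,c_t\rangle)\ge(1-\theta)M$ for every $x\ne0$. The following four classes cover all nonzero $y$.

**(a) Nonzero vectors with $r(y)=0$.** The matrix with columns $c_t$ has some rank $d$ with $1\le d<W$, and $W\le M$. Theorem 3.2 gives $\pi(y)\le\rho^d$. By Theorem 3.3, the contribution is at most

$$
\sum_{d\ge1}(p^2e^{-qH})^d=o(1).
$$

**(b) Vectors with $1\le r(y)<A/\sigma$.** By (11), $A/\sigma=o(M)$ and $W(A/\sigma+1)=o(M)$. By (6), this class has at most $e^{o(M)}$ elements. If $HW<(1-\theta)M$, then $\Delta\ge\theta M$, and the factor $p^{-\Delta}$ makes its contribution $o(1)$.

Suppose instead that $HW\ge(1-\theta)M$. By (5), the vectors with $r(y)\ge\alpha/\sigma$ contribute at most $e^{o(M)}\gamma(\alpha)^{M/2}=o(1)$. By (5) and (6), the others contribute at most

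$$
\sum_{r\ge1}\Big(Mp^{4W}e^{-(1-\theta)^2\sigma M}\Big)^r.
$$

By (11) and (12), the base is at most $e^{-(\theta-o(1))\sigma M}$. This sum is also $o(1)$.

**(c) Vectors with $r(y)\ge A/\sigma$ that are not regular.** For fixed $x\ne0$ and uniform $y$, observation $(*)$ shows that the variables $\psi(\langle x,c_t\rangle)$ are independent. They have mean $1$ and lie in $[0,2]$. By Hoeffding's inequality and a union bound over $x$, at most $p^{N+W}e^{-\theta^2M/2}$ vectors are not regular.

Each vector in this class satisfies

$$
\pi(y)^H\le\gamma(A)^{HW}\le p^{-HW}e^{\theta^2M/4}.
$$

Since $N-HW\le\Delta$, the contribution is at most $p^We^{-\theta^2M/4}=o(1)$.

**(d) Regular vectors.** Separating the term $x=0$ in (5) gives

$$
\pi(y)\le p^{-W}\big(1+p^We^{-(1-\theta)\sigma M}\big).
$$

There are at most $p^N$ such vectors. By (11), (12) and $H\le M$, they contribute at most

$$
p^{N-HW-\Delta}\exp\big(Hp^We^{-(1-\theta)\sigma M}\big)\le1+o(1).
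$$

Adding the contributions gives $\mathbb E\,p^D\le2+o(1)$. Therefore

$$
\mathbb P[D\ge1]\le\frac{\mathbb E\,p^D-1}{p-1}\le\frac{1+o(1)}{p-1}.
$$

The matrix of $G$ has integer entries, so its real rank is at least its rank modulo $p$. Taking both widths into account, the limit superior of the failure probability is at most $2/(p-1)$. Since $p$ is an arbitrary prime, the failure probability tends to zero. ∎
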